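# Resampling from powers of a smooth positive density with size-biased data: sharp minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A size-biased sample of size $n$ has density proportional to $wf$. We ask how well it can be turned, without knowledge of $f$, into $m$ independent observations from the power density $f^a/\int f^a$. We assume that $f$ is $s$-Hölder on the $d$-dimensional torus, that $w$ is known, that both are bounded away from zero and infinity, and that $m\le c_0n$ for a small constant $c_0$. For every positive $a\ne1$, every $s>0$ and every $d$, we determine the minimax total variation error up to constant factors. For $a<1$ it is $\min\{1,\sqrt m\,n^{-2s/d}\}$. For $a>1$ its order depends on $a$ only through $\lceil a\rceil$ and changes form at $s=2$. In particular, a sample of size proportional to $n$ can be produced with vanishing error exactly when $s>d/4$ for $a<1$, and exactly when $s>d/2$ for $a>1$. Procedures designed for direct data then apply to the power density unchanged. One sampler attains the rates over any given compact range of smoothness. No exact sampler has finite expected sample size throughout the class.

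## 1. Introduction

Many sampling schemes record a value $x$ with a chance proportional to a weight $w(x)$. If the variable of interest has probability density function (p.d.f.) $f$, the data $Y_1,\dots,Y_n$ are independent and identically distributed (i.i.d.) with p.d.f.
$$g_f=\frac{wf}{\mu},\qquad \mu=\int wf .$$
This model goes back to Cox [6]. It has been treated by maximum likelihood [21], by kernels [10] and by sharp minimax series estimators [7].

Montoril, Pinheiro and Vidakovic [15], extending the square root method of [18], estimate a power $f^a$ from such data. They give $Y_i$ a weight proportional to $\hat g^{a-1}(Y_i)/w^a(Y_i)$, where $\hat g$ is a pilot estimate. Up to normalization, they then compute wavelet coefficients as if the weighted points were a sample from the *power density*
$$p_f=\frac{f^a}{\int f^a}.$$
Their bounds are weaker for $a\neq1$ than for $a=1$, and they are unable to carry the adaptive theory over to $a\ne1$.

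When $f$ is bounded away from zero and infinity, the gap in the estimation rate is easy to close: truncate an estimate of $f$ and raise it to the power $a$. The question behind their method is harder. Can size-biased data really take the place of a direct sample from $p_f$, for all statistical purposes at once? For $a=1$ they can, by rejection sampling. In general the answer is measured by Le Cam's deficiency [14],
$$\Delta(n,m)=\inf_{S}\ \sup_{f}\ \mathrm{TV}\Big(\text{law of }S(Y_1,\dots,Y_n),\ p_f^{\otimes m}\Big),\tag{1}$$
where $S$ ranges over randomized maps, called *samplers*, that return $m$ points.

Several lines of work are related to (1). Bernoulli factories [12, 16] turn a coin with unknown success probability into one whose success probability is a given function of it. The closest work we know is the recent preprint [22], which studies exact sampling from integer powers of an unknown *discrete* distribution. Sampling from powers is also used to sharpen language models [9, 11], where probabilities can be evaluated. Approximate rejection sampling [4, 5] likewise assumes access to a density ratio. Sample amplification [1] is a deficiency problem in which the distribution is left unchanged. Deficiencies between density estimation and Gaussian white noise are studied in [17], and their exact order in [19]. We know of no earlier bounds for (1) over smoothness classes when $a\ne1$.

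We determine the order of (1) for periodic $s$-Hölder densities in dimension $d$, with $f$ and the known weight $w$ bounded away from zero and infinity. Put
$$k=\lceil a\rceil,\qquad \bar s=\min\Big\{s,\ \frac{2(s+d)}{d+2}\Big\},$$
$$\varepsilon(n,m)=\begin{cases} n^{-2s/d}, & 0<a<1,\\[2pt] n^{-s/d}\,(m/n)^{\bar s/(d(k-1))}, & a>1.\end{cases}\tag{2}$$
The main result is that, for a small constant $c_0$,
$$\Delta(n,m)\asymp\min\{1,\sqrt m\,\varepsilon(n,m)\},\qquad 1\le m\le c_0n,$$
with no logarithmic gap. Thus the power has an intrinsic effect, although estimation rates do not show it. Moreover, a single draw from $p_f$ can be produced far more accurately than $p_f$ can be estimated.

Section 2 describes the sampler, states the results and discusses special cases. Section 3 contains closing remarks. The proofs are in the Appendix.

## 2. Resampling from power densities

### 2.1. A brief review of Poisson processes

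We work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, which matches the periodized setting of [15]. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $I=[-1,1]^d$.

Three standard facts are used [13].

- If the points of a Poisson process receive independent labels, with probabilities depending on location, the label classes are independent Poisson processes.
- Given the union of independent Poisson processes with intensities $F_1$ and $F_2$, its points come from the first process independently, with probabilities $F_1/(F_1+F_2)$.
- If a process of intensity $F$ is thinned with retention probability $\phi$, no point survives with probability $\exp(-\int\phi F)$.

### 2.2. The sampler

The sampler uses $a$, $w$, the constant $U$ of Section 2.3, and an interval $[s_0,s_1]\subset(0,\infty)$ containing $s$. It thins a set of candidate points, using for each candidate its own independent data from nearby.

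The constants $L,\kappa,K$ below are fixed in the Appendix, in this order. Put
$$\Lambda=6U\,15^d(L+k),\qquad \nu=\frac{n}{4U^2(2+\Lambda)},\qquad \tau=\frac{Km}{n},\qquad c_0=\frac1K .$$

**Step 1 (removing the bias).** Accept each of the first $\lceil n/2\rceil$ observations with probability $1/(Uw(Y_i))$. Take an independent Poisson number, with mean $n/(4U^2)$, of the accepted points. Split them at random into processes $\Pi_0,\Pi_1,\Pi_2$ of intensities $\nu f,\ \nu f,\ \Lambda\nu f$. Let $\hat f$ be the histogram of $\Pi_0$ on $\lceil\nu^{1/(2d)}\rceil^d$ equal cubes, with counts divided by $\nu$ times the volume, truncated to $[1/U,U]$.

**Step 2 (candidates and private data).** Let $\Xi$ be the union of $\Pi_1$ and an artificial Poisson process of constant intensity $\nu$. Its points are the *candidates*. A dyadic cube $Q$ of side $\ell(Q)\ge\nu^{-1/d}$ is *heavy* if it holds more than $6U\nu\,\ell(Q)^d$ candidates. Define
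$$r(y)=\max\Big\{\nu^{-1/d},\ \max_{Q\text{ heavy}}\big(\ell(Q)-\tfrac14\mathrm{dist}_\infty(y,Q)\big)\Big\}.$$
Let $\mathcal E$ be the event that no heavy cube has side above $\nu^{-1/(2d)}$. On $\mathcal E$, independently give each $y\in\Pi_2$ the label $(x,l)$, for $x\in\Xi$ and $1\le l\le L+k$, with probability
$$\frac{r(x)^{-d}\,\mathbb 1\{|y-x|_\infty\le r(x)\}}{\Lambda\nu}.$$
By Lemma 1 these probabilities sum to at most one. After rescaling, each candidate $x$ owns $L+k$ independent Poisson processes on $I$ with intensity
$$F(u)=f(x+r(x)u).$$

**Step 3 (retention).** Let $\mathsf P$ be the $L_2(I)$ projection onto polynomials of degree at most $\lceil s_1\rceil$, and put $P=\mathsf PF$. For a smooth function $\Phi$ of finitely many integrals of $F$, Lemma 2 builds a *$\Phi$-coin* from $L$ private processes and the value $\hat f(x)$. Its success probability is very nearly $\kappa\Phi$.

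- An artificial candidate is retained if a $P(0)^a$-coin and an ordinary coin of probability $\tau(1-a/k)$ both succeed.
- If $a<1$, a candidate from $\Pi_1$ is retained if a $P(0)^{a-1}$-coin and an ordinary coin of probability $\tau a$ both succeed.
- If $a>1$, a candidate from $\Pi_1$ is retained if $k-1$ *collision tests* and a $\Phi_1$-coin all succeed. These are defined next, and they use separate private processes.

For $a>1$ put
$$\lambda=\tau^{1/(k-1)},\qquad h_0=\lambda^{1/d},\qquad h_1=h_0^{2/(d+2)},\qquad \rho=h_0/h_1,$$
so that $\rho^2=h_1^d$. A collision test succeeds if some point survives thinning with probability $2^{-d}\mathbb 1_{h_0I}$. This has probability $1-e^{-\lambda\bar F}$, where $\bar F$ is the mean of $F$ over $h_0I$.

Write $G^{[h]}(u)=G(hu)$ and $P_1=\mathsf P(F^{[h_1]})$. For a polynomial $y$ with $y(0)>0$ let
$$\Psi(y)=\frac{2^{-d}\int_Iy(\rho u)\,du-y(0)}{\rho^2\,y(0)},$$
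and denote the differential of $\Psi$ by $\Psi'$. Then set
$$V=1+\rho^2\Psi(P^{[h_1]})+\Psi'(P^{[h_1]})[\rho^2P_1],\qquad 
\Phi_1=\frac ak\,P(0)^{a-k}\left(\frac{\lambda\bar F}{(1-e^{-\lambda\bar F})\,V}\right)^{k-1}.$$
The factor $V$ approximates $\bar F/F(0)$. It removes most of the smoothing bias of the collision tests.

**Step 4 (output).** If at least $m$ candidates are retained, return $m$ of them, drawn at random without replacement. Otherwise run the sampler on the $\lfloor n/2\rfloor$ unused observations, or return arbitrary points if $m>c_0\lfloor n/2\rfloor$.

By convention, nothing is retained if Step 1 runs out of points, if $\mathcal E$ fails, or if $\nu<6^{2d}$.

### 2.3. Theoretical results

**Definition 1.** For $s>0$ let $\ell=\lceil s\rceil-1$, and let $[f]_s$ be the largest $(s-\ell)$-Hölder seminorm of the partial derivatives of $f$ of order $\ell$. For $U>1$,
$$\mathcal F_s(U)=\{f\text{ a p.d.f. on }\mathbb T:\ 1/U\le f\le U,\ [f]_s\le U\}.$$

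We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$.

**Assumptions**

- **(a1)** $f\in\mathcal F_s(U)$, and the supremum in (1) is over this class.
- **(a2)** $w$ is known and measurable, with $1/U\le w\le U$.
- **(a3)** $a>0$ and $a\ne1$.

**Theorem 1.** *Assume (a1)–(a3), and let $0<s_0\le s_1$. There are $c_0,C>0$, depending only on $a,d,U,s_0,s_1$, such that for all $s\in[s_0,s_1]$ and $1\le m\le c_0n$ the output $Z=(Z_1,\dots,Z_m)$ of the sampler of Section 2.2 satisfies*
$$\sup_{f\in\mathcal F_s(U)}\mathrm{TV}\big(\text{law of }Z,\ p_f^{\otimes m}\big)\le C\sqrt m\,\varepsilon(n,m).$$

The scales $r,h_0,h_1$ do not involve $s$, so adaptation requires no selection of a resolution level. No smoothness of $w$ is needed. The next result shows that no sampler does better.

**Theorem 2.** *Assume (a1)–(a3). There are $c,n_0>0$, depending only on $a,d,U,s$, such that for $n\ge n_0$ and $1\le m\le n$,*
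$$\Delta(n,m)\ge c\min\{1,\sqrt m\,\varepsilon(n,m)\}.$$

**Corollary 1.** *Assume (a1)–(a3). For $c_0=c_0(a,d,U,s)$ small enough, $\Delta(n,m)\asymp\min\{1,\sqrt m\,\varepsilon(n,m)\}$ uniformly in $1\le m\le c_0n$.*

**Corollary 2.** *Assume (a1)–(a3), fix $0<c\le c_0$, and let $m=\lfloor cn\rfloor$. Then $\Delta(n,m)\to0$ if and only if*
$$s>d/4\quad\text{when }a<1,\qquad\qquad s>d/2\quad\text{when }a>1 .$$
*In that case, for any decision procedure and any loss with values in $[0,1]$, the risks based on $Z$ and on an i.i.d. sample of size $m$ from $p_f$ differ by $o(1)$. This holds uniformly in $f$, the procedure and the loss.*

Corollary 2 answers the question of the Introduction. Above the threshold, the empirical wavelet coefficients of $Z$ have asymptotically the same joint law as for direct data from $p_f$. This is so at all levels and for all warping functions, including the empirical distribution function of $Z$. Rates in probability of thresholding rules, limit laws and coverage probabilities therefore carry over. The unnormalized power is recovered from $f^a=p_f/(\int p_f^{1/a})^a$.

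**Remark 1.** Let $d=1$, let $f$ be bounded away from zero and infinity, and let $f^a$ lie in a periodic Sobolev ball of $W_2^q$, the type of class used in [15]. Then $f$ is Hölder with $s=q-1/2$. Hence the deficiency in Corollary 2 vanishes for all integers $q\ge1$ if $a<1$, and for all $q\ge2$ if $a>1$.

For discrete distributions, exact sampling from integer powers is possible with a random sample size [22]. Call a sequential sampler *exact* if, for every $f\in\mathcal F_s(U)$, it reads $Y_1,Y_2,\dots$ up to an almost surely finite, possibly randomized, stopping time $N$ and returns one point with p.d.f. $p_f$.

**Theorem 3.** *Assume (a1)–(a3). Any exact sampler has $\mathbb EN=\infty$ at $f\equiv1$.*

### 2.4. Some special cases

For one draw, Corollary 1 gives $\Delta(n,1)\asymp n^{-\varrho}$ with
$$\varrho=\begin{cases}2s/d,&a<1,\\[3pt] \dfrac{ks}{(k-1)d},&a>1,\ s\le2,\\[9pt] \dfrac sd+\dfrac{2(s+d)}{(k-1)d(d+2)},&a>1,\ s>2.\end{cases}$$
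For $d=1$, the table compares $\varrho$ with the classical estimation exponent $s/(2s+1)$ [20].

| | $s=1$ | $s=2$ | $s=4$ |
|---|---|---|---|
| estimating $p_f$ | $1/3$ | $2/5$ | $4/9$ |
| one draw, $0<a<1$ | $2$ | $4$ | $8$ |
| one draw, $1<a\le2$ | $2$ | $4$ | $22/3$ |
| one draw, $2<a\le3$ | $3/2$ | $3$ | $17/3$ |

Here is an informal reading of the three regimes.

A location selected because $j$ observations lie very near it has density roughly proportional to $f^j$. To follow $f^a$ at short range with $a>1$, one therefore needs clusters of $k=\lceil a\rceil$ observations. There are $m$ such clusters only at diameter $(m/n^k)^{1/(d(k-1))}$ or more. This gives the rate for $s\le2$.

Clusters average $f$ with a nonnegative kernel, so their bias is at best quadratic in the diameter. It can be cancelled only by rejecting candidates because of other nearby observations, and these are rare at short range. This causes the change at $s=2$.

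For $a<1$, a mixture of copied and artificial points matches $f^a$ to first order. However, no mixture of the convex functions $f^j$ matches the concavity of $f^a$. A second-order error remains at the spacing $n^{-1/d}$ of the data. The resulting threshold $d/4$ is familiar from the estimation of integral functionals [2, 3].

## 3. Conclusions and further remarks

For periodic Hölder densities and known weights, both bounded away from zero and infinity, we have found the exact order of the error in replacing a direct sample of size $m\le c_0n$ from a power density by size-biased data.

The guarantee concerns the law of the output averaged over the data, as in (1). It does not concern the law given the data. The constants in the construction are large, and we make no claim about performance at practical sample sizes. The best value of $c_0$, domains with a boundary, and vanishing $f$ or $w$ are not treated.

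## Appendix A. Proofs of the results in Section 2.3

Constants $c,C$ may change from line to line. Since $\bar s\le s$ and $m\ge1$, we always have $\varepsilon(n,m)\ge n^{-2s/d}$.

### A.1. The upper bound

We need two lemmas. The first is a Whitney-type covering argument. The second uses the classical link between positive polynomials and coin tossing [8, 12, 16].

**Lemma 1.** *Let $\nu\ge6^{2d}$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt\nu}$. On $\mathcal E$ we have $r\le\nu^{-1/(2d)}$ and*
$$\sum_{x\in\Xi}r(x)^{-d}\,\mathbb 1\{|y-x|_\infty\le r(x)\}\le 6U15^d\,\nu\qquad\text{for all }y.\tag{3}$$
*Moreover, $\mathbb E\big[\mathbb 1_{\mathcal E}\sum_{x\in\Xi}r(x)^t\big]\le C\nu^{1-t/d}$ for $0<t\le 4s_1$.*

**Lemma 2.** *Given integers $J,R\ge1$ and $A\ge1$, there are $L,\kappa,C>0$, depending only on $d,J,R,A$, with the following property. Let $\phi:I\to[-1,1]^J$ be measurable, let $0\le b\le A$, and put $z_0=b\int\phi$. Suppose that $\Phi(z_0)\ge1/A$, and that $\Phi$ and its derivatives up to order $2R$ are bounded by $A$ on $\{|z-z_0|\le1/A\}$. From $L$ independent Poisson processes on $I$ with unknown intensity $F$, one can generate a coin whose success probability is*
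$$\kappa\Big\{\Phi\Big(\int\phi F\Big)+O\big(\|F-b\|_\infty^{2R}\big)\Big\}\qquad\text{whenever }\|F-b\|_\infty\le1/C .$$
*The implied constant is at most $C$, and $\kappa$ may be replaced by any smaller number.*

**Proof of Theorem 1.** All constants are uniform in $s\in[s_0,s_1]$. Bounded $n$ can be absorbed in $C$, so let $n$ be large.

*Exceptional events.* The points accepted in Step 1 are i.i.d. with p.d.f. $f$. Their number is binomial with mean at least $n/(2U^2)$. At a cost $O(e^{-cn})$ in total variation, we may therefore treat $\Pi_0,\Pi_1,\Pi_2$ as exact independent Poisson processes.

Derivatives of a periodic function have mean zero, so (a1) gives $|f(x)-f(y)|\lesssim|x-y|^{\min(s,1)}$. Each histogram count is Poisson with mean of order $\sqrt\nu$. It deviates from its mean by more than $\nu^{3/8}$ with probability at most $2e^{-c\nu^{1/4}}$. Put $\gamma=\min(s_0,1)/8$. Then, outside an event of probability $O(e^{-cn^{1/4}})$, both $\mathcal E$ and $\|\hat f-f\|_\infty\lesssim\nu^{-\gamma/d}$ hold. All exceptional probabilities are $O(\varepsilon(n,m))$.

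We now condition on $\Pi_0$ and on the unlabelled set $\Xi$, and work on the good event. For a candidate $x$, with $r=r(x)\ge\nu^{-1/d}$ and $b=\hat f(x)$, we have $\|F-b\|_\infty\lesssim r^\gamma$.

*The coins.* The coordinates of $P$, the coordinates of $\rho^2P_1$ and the number $\lambda\bar F$ are integrals of $F$ against functions bounded by a constant. For $\rho^2P_1$ this holds because $\rho^2=h_1^d$ and, for each basis polynomial $y$,
$$h_1^d\int_IF(h_1u)\,y(u)\,du=\int_{h_1I}F(v)\,y(v/h_1)\,dv .$$

Linear monomials integrate to zero over $I$. Hence $y(0)\Psi(y)$ is a linear functional of $y$ with norm bounded uniformly in $\rho\le1$, and it vanishes on constants. Also $\Psi'(y)[y]=0$, by homogeneity. It follows that $V=1$ when $F\equiv b$. Furthermore, $V$ is a smooth function of $(P,\rho^2P_1)$ on a fixed neighbourhood of the corresponding point, with derivatives bounded uniformly in $\lambda$.

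The function $z/(1-e^{-z})$ is smooth and positive on $\mathbb R$. After rescaling coordinates, Lemma 2 thus applies to $P(0)^a$, $P(0)^{a-1}$ and $\Phi_1$, with $J$ and $A$ independent of $\lambda$. Take $R=\lceil s_1/\gamma\rceil$, so that the error term in Lemma 2 is $O(r^{2s})$. This fixes $L$ and $\kappa$. We take $\kappa\le U^{-a}/2$.

*The correction $V$.* Let $T$ be the Taylor polynomial of $F$ at $0$, of degree $\lceil s\rceil-1$. Then $|F(u)-T(u)|\lesssim r^s|u|^s$. The projection $\mathsf P$ fixes polynomials and is bounded in the supremum norm, so $\|P-T\|_\infty\lesssim r^s$. For $a>1$ we also get
$$\|P^{[h_1]}-T^{[h_1]}\|_\infty\lesssim r^s,\qquad \|P_1-T^{[h_1]}\|_\infty\lesssim r^sh_1^s .$$
By the definition of $\Psi$,
$$\bar F/F(0)=1+\rho^2\Psi(T^{[h_1]})+O(r^sh_0^s).$$
Expanding $\Psi$ at $P^{[h_1]}$ and using $\Psi'(y)[y]=0$ gives
$$\Psi(T^{[h_1]})=\Psi(P^{[h_1]})+\Psi'(P^{[h_1]})[P_1]+O(r^sh_1^s+r^{2s}).$$
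Since $\rho^2h_1^s=h_0^{2(s+d)/(d+2)}$, we obtain
$$\bar F/V=f(x)\{1+O(e_x)\},\qquad e_x=r^s\lambda^{\bar s/d}+r^{2s}.$$
For $a<1$ we put $e_x=r^{2s}$.

*Retention probabilities.* For either range of $a$, a candidate from $\Pi_1$ is retained with probability
$$\kappa\tau\Big\{\frac ak P(0)^{a-k}f(x)^{k-1}+O(e_x)\Big\}.$$
An artificial candidate is retained with probability $\kappa\tau\{(1-a/k)P(0)^a+O(e_x)\}$.

Given $\Xi$, the candidates belong to $\Pi_1$ independently, with probabilities $f/(1+f)$. The allocation in Step 2 depends on the candidates only through the unlabelled set $\Xi$. The retention events are therefore conditionally independent, with probabilities
$$\pi_x=\frac{\kappa\tau}{1+f(x)}\Big\{\Big(1-\frac ak\Big)P(0)^a+\frac akP(0)^{a-k}f(x)^k+O(e_x)\Big\}.$$
Now $(1-a/k)+(a/k)t^k=t^a+O((t-1)^2)$ near $t=1$, and $f(x)/P(0)=1+O(r^s)$. Hence
$$\pi_x=\pi^*(x)\{1+O(e_x)\},\qquad \pi^*=\frac{\kappa\tau f^a}{1+f}\le\frac12 .$$

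*One round.* Thinning $\Xi$ with $\pi^*$ gives an exact Poisson process $\Xi^*$ of intensity $\kappa\tau\nu f^a$. The conditional Kullback–Leibler divergence between the actual and the ideal retention indicators is at most
$$\sum_{x\in\Xi}\frac{(\pi_x-\pi^*(x))^2}{\pi^*(x)(1-\pi^*(x))}\lesssim\tau\sum_{x\in\Xi}e_x^2 .$$
By Lemma 1, the expectation of this bound on the good event is $O(m\,\varepsilon(n,m)^2)$, with a constant depending on $K$. By the inequalities of Pinsker and Jensen, the retained set is within $O(\sqrt m\,\varepsilon(n,m))$ of $\Xi^*$ in total variation.

*Recursion.* Let $\vartheta=\tfrac12 3^{-2s_1/d}$. The number of points of $\Xi^*$ is Poisson with mean at least $\kappa U^{-a}(\nu/n)Km$, and $\nu/n$ does not depend on $K$. Fix $K\ge2$ so large that $\Xi^*$ has fewer than $m$ points with probability at most $\vartheta^m$. When it has at least $m$ points, Step 4 applied to $\Xi^*$ returns an exact sample from $p_f^{\otimes m}$.

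Let $E_n\le 1$ be the worst-case error of the sampler, with $m$ fixed. The unused observations are independent of the first round, so
$$E_n\le C'\sqrt m\,\varepsilon(n,m)+\vartheta^mE_{\lfloor n/2\rfloor}.$$
If $m>c_0\lfloor n/2\rfloor$, then $\vartheta^m\lesssim n^{-2s/d}\le\varepsilon(n,m)$, and the claim follows. Otherwise we use induction on $n$ and the bound $\vartheta\,\varepsilon(\lfloor n/2\rfloor,m)\le\varepsilon(n,m)/2$. The induction closes for $C\ge2C'$. ∎

**Proof of Lemma 1.** The intensity of $\Xi$ is at most $2U\nu$. By Chernoff's bound, a cube of side $\ell$ is heavy with probability at most $e^{-\nu\ell^d}$. A union bound gives the first claim. On $\mathcal E$ we clearly have $r\le\nu^{-1/(2d)}\le1/6$.

The function $r$ is $\frac14$-Lipschitz. So $|x-y|_\infty\le r(x)$ implies $\frac45r(y)\le r(x)\le\frac43r(y)$, and all such $x$ lie within distance $\frac43r(y)$ of $y$. That neighbourhood meets at most $2^d$ dyadic cubes of the side $\ell\in[3r(y),6r(y))$. None of them is heavy, since otherwise $r(y)\ge3r(y)-r(y)/3$. They hold at most $2^d\cdot6U\nu(6r(y))^d$ candidates, and (3) follows.

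A heavy cube $Q$ affects $r$ only within distance $4\ell(Q)$ of $Q$. Summing over dyadic $\ell\ge\nu^{-1/d}$,
$$\mathbb E\int r^t\le\nu^{-t/d}+9^d\sum_\ell\ell^te^{-\nu\ell^d}\lesssim\nu^{-t/d}.$$
Finally, multiply (3) by $r(y)^t$ and integrate in $y$. This gives $\sum_xr(x)^t\lesssim\nu\int r^t$ on $\mathcal E$. ∎

**Proof of Lemma 2.** Thinning by the positive and negative parts $\phi_j^\pm$ gives $2J$ types of coins, with success probabilities $q_j^\pm=\exp(-\int\phi_j^\pm F)$. We have $\int\phi_jF=\log(q_j^-/q_j^+)$. Let $q_0$ be the vector $q$ for $F\equiv b$. Its coordinates are at least $e^{-2^dA}$, and $|q-q_0|\lesssim\|F-b\|_\infty$.

As a function of $q$, $\Phi$ has bounded derivatives up to order $2R$ on a fixed neighbourhood of $q_0$. Let $T$ be its Taylor polynomial of degree $2R-1$ at $q_0$. Then $T$ is bounded on $[0,1]^{2J}$, and $T\ge1/(2A)$ on a fixed neighbourhood of $q_0$. So, for a large constant $A'$, the polynomial
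$$G(q)=T(q)+A'|q-q_0|^{2R}$$
is at least $1/(2A)$ on all of $[0,1]^{2J}$. Near $q_0$ it equals $\Phi+O(|q-q_0|^{2R})$.

Toss each type of coin $L_0\ge 2R$ times, using $L=2JL_0$ processes in all. In each monomial of $G$, replace the $i$-th power of a coordinate by
$$\frac{B(B-1)\cdots(B-i+1)}{L_0(L_0-1)\cdots(L_0-i+1)},$$
where $B$ is the corresponding number of successes. This gives an unbiased estimator $\hat G$ of $G(q)$. Each ratio is within $i^2/L_0$ of $(B/L_0)^i$. Thus $\hat G$ is always within $C/L_0$ of a value of $G$ on $[0,1]^{2J}$. For large $L_0$ and small $\kappa$ we get $0\le\kappa\hat G\le1$. Toss a final coin with success probability $\kappa\hat G$. ∎

### A.2. The lower bounds

Fix a smooth nonzero $\chi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. If $a>1$, choose it so that
$$a\int\chi>k-1 .\tag{4}$$
Let $\alpha,\theta\in(0,1)$ be small constants, chosen last. The constants $C$ and those in $O(\cdot)$ do not depend on them. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $m\le n$.

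*The prior.* Divide $\mathbb T$ into cubes $Q_j$ of side $h$, where $nh^d\le\alpha$. Write $x^\circ\in[0,1)^d$ for the rescaled position of $x$ in its cube. Let $(\xi_j,\sigma_j)$ be i.i.d. pairs, specified below. Here $\xi_j$ is $\chi$ times a polynomial of degree at most two with bounded coefficients, and $\sigma_j$ is uniform on the unit sphere of $\mathbb R^D$. Put
$$F(x)=1+\delta\,\xi_j(x^\circ)\ \text{ on }Q_j,\qquad f=F\Big/\int F .$$
Then $f\in\mathcal F_s(U)$ whenever $\delta\le c_1h^s$, for a small constant $c_1\le1$.

*Two laws.* Fix any sampler. Under $\mathbb E_{\rm sam}$, the vector $Z$ is its output from $Y_1,\dots,Y_n$. Under $\mathbb E_{\rm dir}$, the $Z_i$ are i.i.d. from $p_f$. In both cases $f$ is drawn from the prior.

By the *observations* $X_1,\dots,X_N$ we mean the $Y_i$ in the first case and the $Z_i$ in the second. Their p.d.f. is proportional to $\tilde wF^b$, where $(N,\tilde w,b)$ is $(n,w,1)$ or $(m,1,a)$ respectively. Under $\mathbb E_{\rm sam}$, $Z$ is independent of the prior variables given the observations.

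Let $N_j$ count the observations in $Q_j$, and let $m_j$ count the $Z_i$ in $Q_j$. Given $f$, each $N_j$ is binomial with success probability $O(h^d)$. So $\mathbb E\sum_j(e^{N_j}-1)\le Cn$, and
$$\mathbb E\max_j(1+N_j)^3\le C\log^3n,\qquad \mathbb E_{\rm dir}\sum_jm_j^3\,\mathbb 1\{m_j\ge2\}\le Cm^2h^d .\tag{5}$$

*The test.* For a bounded $\zeta:[0,1)^d\to\mathbb R^D$, set
$$S_j=\sum_{Z_i\in Q_j}\zeta(Z_i^\circ),\qquad t=\frac{\theta}{\sqrt m},\qquad \mathcal G=\Big\{\sum_jm_j^2\le2m\Big\},$$
$$\mathcal T=\mathbb 1_{\mathcal G}\ \mathrm{clip}\Big(t\sum_jS_j\cdot\sigma_j\Big),$$
where clip truncates to $[-1,1]$. Since $|\mathcal T|\le1$, the worst-case error of the sampler is at least
$$\tfrac12\big(\mathbb E_{\rm dir}\mathcal T-\mathbb E_{\rm sam}\mathcal T\big).\tag{6}$$

We evaluate these expectations by Lindeberg's replacement method.

**Lemma 3.** *Under either law, condition on the observations, on $Z$ and on the pairs with index other than $j$. Suppose that the conditional density of $\sigma_j$, relative to the uniform law, is within $L_1$-distance $e_j$ of $\sigma\mapsto1+v_j\cdot\sigma$. Then there are random $\beta_j\in[0,1]$, vanishing outside $\mathcal G$, such that*
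$$\mathbb E\mathcal T=\frac tD\,\mathbb E\sum_j\beta_j\,S_j\cdot v_j+O\big(tm\,\mathbb E\max_je_j\big).\tag{7}$$
*If also*
$$\Big|\mathbb E\int_{[0,1)^d}(\zeta\cdot\sigma_1)(1+\delta\xi_1)^a\Big|\le Cm^{-1/2},\tag{8}$$
*then*
$$\mathbb E_{\rm dir}\sum_jm_j(1-\beta_j)\le C(\theta^2+\alpha)\,m.\tag{9}$$

We also use the elementary inequality
$$y-(x-\lambda)^2\le2\lambda\qquad\text{if }x,\lambda\ge0\text{ and }y\le\min(x,x^2).\tag{10}$$
For $x\le1$, the left side is at most $2\lambda x$. For $x\ge1$, put $u=x-\lambda$. The left side is then at most $\lambda+u(1-u)$, and $u(1-u)\le(1-u)_+\le\lambda$.

**Proof of Theorem 2 for $a>1$.**

*Parameters.* Let $\lambda=(m/n)^{1/(k-1)}\in[1/n,1]$. Put $\eta=1$ if $s\le2$, and $\eta=\lambda^{2/(d+2)}$ if $s>2$. Let $h$ be the largest reciprocal of an integer such that
$$nh^d\eta^{d/2}\le\alpha\lambda .$$
In both cases $nh^d\le\alpha\eta$ and $h^s\eta\asymp\alpha^{s/d}\varepsilon(n,m)$. Take
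$$\delta=\min\{c_1h^s,\ (\eta\sqrt m)^{-1}\}.$$
The ratio $\delta/\eta$ is at most a fixed negative power of $n$. Indeed $\delta\le n^{-s/d}$, while for $s>2$ we have $\eta\ge n^{-2/(d+2)}$.

Let $D=d+2$ and $\xi_j=\sigma_j\cdot\psi$, where
$$\psi(u)=\chi(u)\,(1,\ u,\ |u|^2),\qquad \zeta(z)=(\eta-|z|^2,\ 2z,\ -1).$$
The purpose of this choice is the identity
$$\zeta(z)\cdot\psi(u)=\chi(u)\,(\eta-|z-u|^2).\tag{11}$$

*The conditional law.* Changing $\sigma_j$ changes $\log\int\tilde wF^b$ by $O(\delta h^d)$. Up to an additive constant, the conditional log-density of $\sigma_j$ is therefore
$$v_j\cdot\sigma+O(\delta^2N_j+\delta nh^d),\qquad v_j=b\delta\sum_{X_i\in Q_j}\psi(X_i^\circ).$$
If $\delta N_j\le1$, exponentiating and normalizing gives $e_j\le C(\delta^2N_j^2+\delta nh^d)$. If $\delta N_j>1$, the same bound follows from $e_j\le2+|v_j|$. By (5), the remainder in (7) is at most $tm\delta\eta\{C\alpha+o(1)\}$.

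*The sampler.* By (11),
$$S_j\cdot v_j\le\delta\eta\sum_{Z_i\in Q_j}\#\{l:\ Y_l\in Q_j,\ |Y_l-Z_i|\le h\sqrt\eta\}.$$
Let $H_j$ be the number of $k$-subsets of the observations in $Q_j$ with diameter at most $2h\sqrt\eta$. If one of the counts above equals $q\ge k$, then $H_j\ge\binom qk\ge(q/k)^2$. So each count is at most $k-1+k\sqrt{H_j}$.

On $\mathcal G$, the Cauchy–Schwarz inequality gives $\sum_jm_j\sqrt{H_j}\le(2m\sum_jH_j)^{1/2}$. Also,
$$\mathbb E_{\rm sam}\sum_jH_j\le Cn\,(nh^d\eta^{d/2})^{k-1}\le C\alpha m .$$
Since $0\le\beta_j\le\mathbb 1_{\mathcal G}$, (7) yields
$$\mathbb E_{\rm sam}\mathcal T\le\frac{tm\delta\eta}{D}\big\{k-1+C\sqrt\alpha+o(1)\big\}.$$

*The direct sample.* Separating the diagonal terms and using (11),
$$S_j\cdot v_j=a\delta\Big\{\eta\sum_{Z_i\in Q_j}\chi(Z_i^\circ)+O\big(m_j(m_j-1)\big)\Big\}.$$
By (5), $\mathbb E_{\rm dir}\sum_jm_j(m_j-1)\le C\alpha\eta m$. Also $\mathbb E_{\rm dir}\chi(Z_1^\circ)=\int\chi+O(\delta)$.

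The expectation in (8) equals $a\delta\eta D^{-1}\int\chi+O(\delta^2)=O(\delta\eta)$, so (8) holds. By (7) and (9),
$$\mathbb E_{\rm dir}\mathcal T\ge\frac{tm\delta\eta}{D}\Big\{a\int\chi-C\theta^2-C\alpha-o(1)\Big\}.$$

By (4), we can fix $\alpha$ and $\theta$ so that, for large $n$, (6) is at least a constant multiple of
$$\sqrt m\,\delta\eta\asymp\min\{1,\sqrt m\,\varepsilon(n,m)\}.\qquad\blacksquare$$

**Proof of Theorem 2 for $a<1$.**

*Parameters.* Let $h$ be the largest reciprocal of an integer with $nh^d\le\alpha$, and let $\delta=\min\{c_1h^s,m^{-1/4}\}$. Take $\xi_j=\omega_j\chi$, where $\omega_j$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $D=1$, $\sigma_j=1-2\omega_j^2$ and $\zeta\equiv1$. Thus $S_j=m_j$.

*The conditional law.* Put
$$x_j=\sum_{X_i\in Q_j}\chi(X_i^\circ),\qquad y_j=\sum_{X_i\in Q_j}\chi(X_i^\circ)^2,$$
so that $y_j\le\min(x_j,x_j^2)$. Let $\mathcal L_\pm$ be the likelihood ratio of $\omega_j=\pm1$ to $\omega_j=0$, with the other pairs fixed. Taylor's formula gives
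$$\log\mathcal L_\pm=\pm\delta(bx_j-\lambda_j)-\tfrac12\delta^2(by_j-\lambda_j')+O\big(\delta^3(1+N_j)\big).$$
The numbers $\lambda_j\ge0$ and $\lambda'_j$ come from the normalizing constant. Both are $O(nh^d)=O(\alpha)$.

The conditional mean of $\sigma_j$ is $(1-\bar{\mathcal L})/(1+\bar{\mathcal L})$, where $\bar{\mathcal L}=(\mathcal L_++\mathcal L_-)/2$. So Lemma 3 applies with
$$v_j=\frac{\delta^2}4\big\{by_j-(bx_j-\lambda_j)^2-\lambda_j'\big\},\qquad e_j\le C\delta^3(1+N_j)^3 .$$
The bound on $e_j$ follows by expansion when $\delta(1+N_j)\le1$, and from $e_j\le2+|v_j|$ otherwise. By (5), the remainder in (7) is $o(tm\delta^2)$.

*The sampler.* Here $b=1$, and (10) gives $v_j\le C\alpha\delta^2$. Hence
$$\mathbb E_{\rm sam}\mathcal T\le tm\delta^2\{C\alpha+o(1)\}.$$

*The direct sample.* Here $b=a$, and
$$m_jv_j=\frac{\delta^2}4\Big\{a(1-a)\sum_{Z_i\in Q_j}\chi(Z_i^\circ)^2+O\big(\alpha m_j+m_j^3\mathbb 1\{m_j\ge2\}\big)\Big\}.$$
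The expectation in (8) is $O(\delta^2)$, so (8) holds. By (5), (7) and (9),
$$\mathbb E_{\rm dir}\mathcal T\ge\frac{tm\delta^2}4\Big\{a(1-a)\int\chi^2-C\theta^2-C\alpha-o(1)\Big\}.$$

For small fixed $\alpha,\theta$ and large $n$, (6) is at least a constant multiple of
$$\sqrt m\,\delta^2\asymp\min\{1,\sqrt m\,n^{-2s/d}\}.\qquad\blacksquare$$

**Proofs of Corollaries 1 and 2.** Take $s_0=s_1=s$ in Theorem 1, and decrease $c_0$ so that $c_0\le1/n_0$. Then $1\le m\le c_0n$ forces $n\ge n_0$, and Corollary 1 follows from Theorems 1 and 2.

For $m\asymp n$, the quantity $\sqrt m\,\varepsilon(n,m)$ has order $n^{1/2-2s/d}$ if $a<1$, and $n^{1/2-s/d}$ if $a>1$. This gives the thresholds in Corollary 2. The last assertion holds because total variation bounds the difference of expectations of any $[0,1]$-valued function. ∎

**Proof of Theorem 3.** Let $\mathbb E_0$ denote expectation at $f\equiv1$, and suppose that the stopping time $N$ has $\mathbb E_0N<\infty$. For a grid of side $h$, put $\chi_j(x)=\chi(x^\circ)\mathbb 1_{Q_j}(x)$.

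For small $|u|$, the p.d.f. proportional to $1+u\chi_j$ lies in $\mathcal F_s(U)$. The likelihood ratio of the stopped data is
$$\mathcal L_j(u)=\prod_{i\le N}\frac{1+u\chi_j(Y_i)}{1+u\iota_j},\qquad \iota_j=\frac{\int w\chi_j}{\int w}\le Ch^d .$$
Exactness and Wald's likelihood ratio identity give
$$\mathbb E_0\big[\mathbb 1\{Z\in Q_j\}\,\mathcal L_j(u)\big]=G_j(u):=\frac{\int_{Q_j}(1+u\chi_j)^a}{\int(1+u\chi_j)^a}.$$
Direct calculation shows that
$$\sum_jG_j'(0)=a\int\chi+O(h^d),\qquad \sum_jG_j''(0)=a(a-1)\int\chi^2+O(h^d).$$
Write $x_j=\sum_{i\le N}\chi_j(Y_i)$ and $y_j=\sum_{i\le N}\chi_j(Y_i)^2$.

Let $a>1$. We have $G_j(u)-G_j(0)\ge\mathbb E_0[\mathbb 1\{Z\in Q_j\}\log\mathcal L_j(u)]$, with equality at $u=0$. The right side is differentiable because $\mathbb E_0N<\infty$. The two derivatives at zero must agree, so
$$G_j'(0)=\mathbb E_0\big[\mathbb 1\{Z\in Q_j\}(x_j-N\iota_j)\big].$$
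Summing over $j$ gives $a\int\chi+O(h^d)\le\mathbb E_0\max_jx_j$. The observations are almost surely distinct, and $\max_jx_j\le N$. By the reverse Fatou lemma, the right side has upper limit at most $1$ as $h\to0$. This contradicts (4).

Let $a<1$. For small $u$,
$$\mathcal L_j(u)+\mathcal L_j(-u)-2\ge\log\mathcal L_j(u)+\log\mathcal L_j(-u)\ge-CNu^2 .$$
Fatou's lemma therefore gives $G_j''(0)\ge\mathbb E_0[\mathbb 1\{Z\in Q_j\}\mathcal L_j''(0)]$. By (10),
$$\mathcal L_j''(0)=(x_j-N\iota_j)^2-y_j+N\iota_j^2\ge-2N\iota_j .$$
Summing over $j$ and letting $h\to0$ gives $a(a-1)\int\chi^2\ge0$, which is false. ∎

**Proof of Lemma 3.** Let $\sigma_j'$ be independent uniform points of the sphere, independent of everything else. If every $\sigma_j$ in $\mathcal T$ is replaced by $\sigma'_j$, the expectation becomes zero, by symmetry. Make the replacements one at a time, and put
$$W_j=t\sum_{l<j}S_l\cdot\sigma_l'+t\sum_{l>j}S_l\cdot\sigma_l .$$

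Write the conditional density of $\sigma_j$ as $1+v_j\cdot\sigma+R_j(\sigma)$, and let $d\sigma$ denote the uniform law. Both $v_j\cdot\sigma$ and $R_j$ integrate to zero. The conditional expectation of the $j$-th difference is therefore
$$\mathbb 1_{\mathcal G}\int\big\{\mathrm{clip}(W_j+tS_j\cdot\sigma)-\mathrm{clip}(W_j)\big\}\big(v_j\cdot\sigma+R_j(\sigma)\big)\,d\sigma .$$
The term in braces equals $t(S_j\cdot\sigma)B_j$, where $B_j\in[0,1]$ depends on $\sigma$ only through $S_j\cdot\sigma$. So $R_j$ contributes $O(tm_je_j)$.

By rotational symmetry, $v_j$ may be replaced by its projection on $S_j$. Its contribution is then $(t/D)\beta_jS_j\cdot v_j$, where
$$\beta_j=\mathbb 1_{\mathcal G}\,\frac{D}{|S_j|^2}\int(S_j\cdot\sigma)^2B_j\,d\sigma\in[0,1].$$
We put $\beta_j=\mathbb 1_{\mathcal G}$ if $S_j=0$. Summing over $j$ proves (7). Note that $\beta_j=1$ on $\mathcal G$ whenever $|W_j|+t|S_j|\le1$.

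For (9), work under $\mathbb E_{\rm dir}$, and let $j_1$ be the index of the cube containing $Z_1$. By exchangeability, the left side of (9) equals $m\,\mathbb E(1-\beta_{j_1})$. By (5), the events $\mathcal G^c$ and $\{m_{j_1}\ge2\}$ have probability $O(mh^d)=O(\alpha)$. If $m_{j_1}=1$, then $t|S_{j_1}|\le1/2$ for small $\theta$. It remains to show that $\mathbb P(|W_{j_1}|>1/2)\le C\theta^2$.

On $\{Z_1\in Q_j\}$ we have $W_j=W_j^*:=t\sum_{i\ge2}\varphi_j(Z_i)$. Here $\varphi_j$ vanishes on $Q_j$, and on $Q_l$ it equals $\zeta(x^\circ)\cdot\sigma'_l$ for $l<j$ and $\zeta(x^\circ)\cdot\sigma_l$ for $l>j$.

Given all the pairs and all the $\sigma'_l$, the point $Z_1$ is independent of $W_j^*$ and falls in $Q_j$ with probability at most $Ch^d$. By Markov's inequality, it suffices to prove $\mathbb E(W_j^*)^2\le C\theta^2$ for every $j$. Separating the conditional variance and the conditional mean,
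$$\mathbb E(W_j^*)^2\le C\theta^2+C\theta^2m\ \mathbb E\Big(\int\varphi_jF^a\Big)^2 .$$
The integral is $h^d$ times a sum of at most $h^{-d}$ independent bounded variables. Their means are zero for $l<j$, and $O(m^{-1/2})$ for $l>j$ by (8). The second moment of the integral is thus $O(h^d+1/m)$. Since $mh^d\le1$, the proof is complete. ∎
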